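\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}\bigskip}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill\qed}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Strategyproof Socially Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching between men and women is socially stable if none of its blocking pairs is an edge of a given social graph. Askalidis, Immorlica and Pountourakis approximate the largest such matching within $\frac32$, but a man can manipulate their algorithm by shortening his preference list. We ask how large a socially stable matching can be guaranteed when the social graph and the women's preferences are known and the men report their preferences strategically. Deterministic strategyproof mechanisms cannot beat the trivial ratio $2$. We prove that for {\it universally strategyproof} mechanisms, i.e., lotteries over deterministic strategyproof mechanisms, the best ratio for the expected size is exactly $\frac95$. It is attained by tossing one coin per man and running deferred acceptance once. The lower bound needs no assumption on running time and no further axiom. Its proof shows that, on a large family of instances, social stability forces every deterministic strategyproof mechanism to act as deferred acceptance with priorities fixed in advance.
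\end{abstract}

\section{Introduction}

A clearinghouse that assigns students to schools, or applicants to jobs, usually has three aims. Its matching should survive after it is announced, it should leave few participants unassigned, and it should be safe for applicants to say what they want. In the classical model of Gale and Shapley~\cite{GS}, one algorithm meets all three. Deferred acceptance finds a stable matching, no other stable matching is larger~\cite{GSot}, and nobody on the proposing side gains by lying~\cite{DF,Roth}.

Stability asks for more than survival requires, because two agents who have never heard of each other cannot arrange to leave together. Askalidis, Immorlica and Pountourakis~\cite{AIP} therefore record who knows whom in a {\it social graph}, and forbid only the blocking pairs that are edges of this graph. The resulting {\it socially stable} matchings can be twice as large as the stable ones. They gave a $\frac32$-approximation algorithm for finding the largest, and showed that this ratio is optimal in polynomial time under the unique games conjecture. The same ratio was later obtained with capacities~\cite{AIKMP}, and with ties and matroid constraints~\cite{Csaji}. These algorithms gain their extra pairs through an idea of Kir\'aly~\cite{Kiraly}: a man who runs out of women to propose to is promoted and starts again. This gives up the third aim, since a man can earn a promotion by pretending to have few options. How much of the extra size is left if the clearinghouse must remain strategyproof?

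Earlier work treats neighboring questions. When the social graph is empty, we have the house allocation problem. There Krysta, Manlove, Rastegari and Zhang~\cite{KMRZ} show that deterministic strategyproof mechanisms cannot beat $2$, and that random serial dictatorship achieves $\frac{e}{e-1}\approx1.58$. For universally strategyproof Pareto optimal mechanisms they prove a lower bound of $\frac{18}{13}$, which rises to $\frac{e}{e-1}$ under non-bossiness and a symmetry assumption. Bogomolnaia and Moulin~\cite{BM} find the same constant for envy-free assignments. For stable marriage with ties, Hamada, Miyazaki and Yanagisawa~\cite{HMY} determine the best deterministic strategyproof ratios, which are $2$ in general and $\frac32$ when only the strategic side has ties. Yokoi~\cite{Yokoi} studies this question under laminar constraints. For an arbitrary social graph, we know of no previous strategyproof guarantee below $2$, and no lower bound beyond those inherited from house allocation.

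In this paper we settle the question for universally strategyproof mechanisms. As in the classical results, incentives are required for one side, the men, while the social graph and the women's preferences are known. We show that promoting a random half of the men {\it before} reading their lists is a $\frac95$-approximation in expectation (Theorem~\ref{thm:upper}). We then show that no universally strategyproof, socially stable mechanism achieves $\frac95-\epsilon$, whatever its running time (Theorem~\ref{thm:lower}). Thus incentives cost more than efficient computation does, and they cost more with a social graph than without one.

Our mechanism uses the altered preferences of~\cite{AIP}. Its analysis borrows, from the study of online matching~\cite{KVV,BiM}, the device of comparing runs that differ in a single agent's random number. Most of the work is in the lower bound. A strategyproof mechanism may use one man's report to set the priorities of others, as when the list of a first dictator determines the order of the later ones. It might therefore learn the structure of a hard instance from a few men and exploit it on the rest. Known characterizations of deferred acceptance with unspecified priorities, such as those of Kojima and Manea~\cite{KM} and of Ehlers and Klaus~\cite{EK}, exclude this through additional axioms like non-wastefulness and population monotonicity. We use the social graph instead. By adding auxiliary agents, who contribute at most four pairs to the matching, we force every deterministic strategyproof mechanism to use fixed priorities on the instances we need (Theorem~\ref{thm:rigid}). We then show that fixed priorities cannot do well in markets of all sizes at once.

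\section{Preliminaries}

A {\it market} $I$ consists of finite sets $M$ of men and $W$ of women, a strict order $\succ_w$ on $M\cup\{w\}$ for each woman $w$, and a bipartite {\it social graph} $G$ on $M\cup W$. A man $m$ is {\it acceptable} to $w$ if $m\succ_w w$. Agents adjacent in $G$ are {\it friends}. A {\it profile} $P$ gives each man $m$ a possibly empty list $P_m$ of the women acceptable to him, best first. He prefers each of them to being single, and prefers being single to any other woman.

A {\it matching} $\mu$ is a set of disjoint, mutually acceptable pairs. We write $|\mu|$ for the number of pairs and $\mu(a)$ for the partner of agent $a$, with $\mu(a)=a$ if $a$ is single. A man and a woman {\it block} $\mu$ if each prefers the other to what $\mu$ gives them. The matching is {\it stable} if no pair blocks it, and {\it socially stable} if no pair of friends does. Equivalently, whenever a man lists a friend $w$ who finds him acceptable, and he gets nobody earlier on his list, $w$ is matched to him or to a man she prefers. We write $\OPT(P)$ for the largest size of a socially stable matching.

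A {\it deterministic mechanism} for $I$ maps every profile to a matching that is socially stable for that profile. It is {\it strategyproof} if, at every profile, no man obtains an outcome he prefers by changing his own list. A {\it universally strategyproof mechanism} for $I$ is a probability distribution over deterministic strategyproof mechanisms for $I$. The distribution may depend on the market in any way. The mechanism is an {\it $\alpha$-approximation} if at every profile $P$ the expected size of its matching is at least $\OPT(P)/\alpha$.

Fix a deterministic strategyproof mechanism and the lists of all men but $m$. The {\it menu} of $m$ is the set of women he gets under some list. The following standard principle (see, e.g.,~\cite{Hammond}) is immediate from the definition.

\begin{fact}\label{f:menu}
A man gets the first woman of his list who is on his menu, and is single if there is none. In particular, whether he gets his first choice does not depend on the rest of his list.
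\end{fact}

For any strict preferences $\succ'$ of the women, $\DA(P,\succ')$ denotes the man-optimal stable matching, which is computed by man-proposing deferred acceptance~\cite{GS}. There is also a woman-optimal stable matching, which every woman likes at least as much as any other stable matching. We say that $P'$ {\it extends} $P$ if each $P_m$ is a possibly empty prefix of $P'_m$. We use three classical results, each for fixed preferences of the women.

\begin{fact}[\cite{DF,Roth}]\label{f:sp}
Under $P\mapsto\DA(P,\succ')$, no man gains by changing his list, and no coalition of men can change their lists so that all its members gain.
\end{fact}

\begin{fact}[\cite{GSot}]\label{f:rural}
All stable matchings for a profile match the same agents.
\end{fact}

\begin{fact}[\cite{GSot,RS}]\label{f:extend}
Let $P'$ extend $P$. Passing from $P$ to $P'$ makes no woman worse off in the man-optimal stable matching, and none worse off in the woman-optimal one. If $m$ gets a woman $w$ of $P_m$ in $\DA(P',\succ')$, then he gets $w$ or an earlier woman in $\DA(P,\succ')$.
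\end{fact}

\paragraph{Example} Take two men, two women and an empty social graph. Both men list $(w_1,w_2)$, and both women prefer $m_2$ to $m_1$ and find both acceptable. The algorithm of~\cite{AIP} gives $w_2$ to $m_1$. If $m_1$ lists only $w_1$, he is left single, is promoted, and takes her from $m_2$. As observed in~\cite{KMRZ}, every deterministic mechanism with ratio below $2$ fails in the same way. It must match both men, and must still do so after the man who received $w_2$ deletes her from his list.

\section{Approximation Results}

Running deferred acceptance on the true preferences is strategyproof, and it is a $2$-approximation because stable matchings are maximal. To improve on this we keep the promotions of~\cite{AIP}, but we award them by lottery.

For a set $S\subseteq M$ of {\it promoted} men, let $T_w(S)$ consist of the men in $S$ and the friends of $w$. The order $\succ^S_w$ has the same acceptable men as $\succ_w$. Among them it puts those in $T_w(S)$ above all the others, and it agrees with $\succ_w$ within each of these two groups.

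\begin{algorithm}[ht]
1. Put each man in $S$ independently with probability $\frac12$.\\
2. Form the order $\succ^S_w$ for every woman $w$.\\
3. Return $\DA(P,\succ^S)$.
\caption{coinGS}
\end{algorithm}

\begin{theorem}\label{thm:valid}
Algorithm coinGS always returns a socially stable matching and is universally strategyproof. Even a coalition of men who know $S$ cannot misreport so that all its members gain.
\end{theorem}

\begin{proof}
Let $\mu$ be the output. If $m$ is a friend of $w$ and $m\succ_w\mu(w)$, then $m\succ^S_w\mu(w)$, since $m\in T_w(S)$. A blocking pair of friends would therefore block $\mu$ under $\succ^S$, which is impossible. As $S$ does not depend on the profile, the rest is Fact~\ref{f:sp}.
\end{proof}

We turn to the size of the matching. Let $\hat\mu$ be a maximum socially stable matching, let $\hat M$ be the set of men it matches, and let $n=|\hat M|$. Form $\hat P$ by cutting the list of each $m\in\hat M$ just after $\hat\mu(m)$ and emptying all other lists. Let $\nu_S$ be the {\it woman-optimal} stable matching for $\hat P$ and $\succ^S$. Since $P$ extends $\hat P$, Facts~\ref{f:extend} and~\ref{f:rural} give
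\begin{equation}\label{eq:trunc}
|\DA(P,\succ^S)|\ \ge\ |\DA(\hat P,\succ^S)|\ =\ |\nu_S|.
\end{equation}
The woman-optimal matching is convenient because it lets us compare the two outcomes of one man's coin.

\begin{lemma}\label{lem:coin}
Let $S\subseteq M$, $m\in\hat M$ and $w=\hat\mu(m)$.
\begin{enumerate}
\item[(a)] If $m$ is single in $\nu_{S\setminus\{m\}}$, then $w$ is matched in $\nu_S$.
\item[(b)] If $m$ is single in $\nu_{S\cup\{m\}}$, then $w$ is matched in $\nu_S$ to a man of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S'$ be $S\setminus\{m\}$ in (a) and $S\cup\{m\}$ in (b). By stability, $m'=\nu_{S'}(w)$ is a man with $m'\succ^{S'}_w m$. Now empty the list of $m$. The stable matchings for the resulting profile are the same under $\succ^S$ and $\succ^{S'}$, and $\nu_{S'}$ is one of them. In the woman-optimal one, $w$ therefore has $m'$ or a man above him in $\succ^S_w$. By Fact~\ref{f:extend}, restoring the list of $m$ does not hurt her. So $m''=\nu_S(w)$ is a man with $m''\succeq^S_w m'$, which proves (a).

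In (b) we have $m\in T_w(S')$, so $m'\succ^{S'}_w m$ implies $m'\in T_w(S')$ and $m'\succ_w m$. As $m'\ne m$, also $m'\in T_w(S)$. Hence
\[
m''\in T_w(S)\qquad\text{and}\qquad m''\succeq_w m'\succ_w m .
\]
The man $m''$ lists $w$ in $\hat P$ and is not her partner in $\hat\mu$, so he prefers her to $\hat\mu(m'')$. Thus $(m'',w)$ blocks $\hat\mu$, and they cannot be friends. Since $m''\in T_w(S)$, he belongs to $S$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every market and profile $P$, the output $\mu$ of Algorithm coinGS satisfies $\E|\mu|\ge\frac59\OPT(P)$.
\end{theorem}

\begin{proof}
Put
\[
N_1=\sum_{m\in\hat M}\Pr[m\text{ is matched in }\nu_{S\cup\{m\}}],\qquad
N_0=\sum_{m\in\hat M}\Pr[m\text{ is matched in }\nu_{S\setminus\{m\}}].
\]
The events concerning $m$ are independent of his coin. So in expectation $\nu_S$ matches $N_1/2$ promoted men and $N_0/2$ other men. Distinct men of $\hat M$ have distinct partners in $\hat\mu$, so summing the two parts of Lemma~\ref{lem:coin} over $m$ and taking expectations gives
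\[
n-N_0\le\frac{N_0+N_1}{2}\qquad\text{and}\qquad n-N_1\le\frac{N_1}{2}.
\]
Therefore $3(N_0+N_1)=(3N_0+N_1)+2N_1\ge 2n+\frac43n$, and $\E|\nu_S|=(N_0+N_1)/2\ge\frac59n$. Now apply~(\ref{eq:trunc}).
\end{proof}

\paragraph{Example} In the market of the previous example, let $m_1$ list $(w_1)$ and $m_2$ list $(w_1,w_2)$. Both are matched exactly when $m_1$ is promoted and $m_2$ is not. The expected size is $\frac54$, against an optimum of $2$. The next two sections construct instances on which the ratio approaches $\frac95$, for coinGS and for every other universally strategyproof mechanism.

\section{Rigidity of Strategyproof Mechanisms}\label{sec:rigid}

Here we show how to enlarge a market so that the priorities used by a strategyproof mechanism cannot react to the reports. The idea is that a chain of rejections between friends is beyond the mechanism's control. If one man's report could decide a contest among other men, we could direct such a chain from the loser of the contest back to him, and give him a reason to lie.

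Call a market $I$ {\it anchored} if every man is acceptable to every woman and $W\neq\emptyset$ is partitioned into $W_0$ and $W_1$ as follows. Each $w\in W_0$ has a designated friend $d_w$, her {\it anchor}, and each woman of $W_1$ is a friend of all men. Call a profile $P$ {\it anchored} if $P_{d_w}=(w)$ for every $w\in W_0$ whom somebody lists.

We build a market $I^+$ from an anchored market $I$, referring to the men of $M$ as {\it old}. The new men are a {\it guard} $g_u$ for each $u\in W$, a {\it monitor} $k$, and two {\it sentries} $h_1,h_2$. The new women are $q,r,z_1,z_2$, and a woman $p_x$ for each man $x$, old or new, who is not a sentry. Every man--woman pair containing a new agent is added to the social graph. All men are acceptable to all women, with the following preferences (unspecified comparisons are arbitrary):
\begin{quote}
$u\in W$: the sentries, the guards, $k$, the old men in their original order;\\
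$q$: the sentries, the guards, the old men in some fixed order, $k$;\\
$r$: the sentries, the guards, the old men in the reverse of that order, $k$;\\
$p_x$: the sentries, then everybody else;\\
$z_i$: everybody else, then $h_i$.
\end{quote}
A profile $P$ of $I$ gives a profile $P^+$ of $I^+$. In it each old man $m$ lists $P_m$ followed by $q$, each guard lists $(q)$, the monitor lists $(r)$, and $h_i$ lists $(z_i)$.

For the rest of this section, fix a deterministic strategyproof mechanism $\phi$ for $I^+$. ``Gets in $Q$'' refers to the matching $\phi(Q)$.

Our basic operation is the following. Suppose that $h_i$ lists $(z_i)$, that nobody else lists $z_i$, and that the list of an old man $m$ begins with $w\in W$. For a woman $v\notin\{w,z_1,z_2\}$, to {\it arm} $(m,h_i,v)$ is to change the list of $m$ to $(w,z_i)$ and the list of $h_i$ to $(z_i,v)$.

\begin{lemma}\label{lem:arm}
The man $m$ gets $w$ after arming if and only if he did before. After arming, if $m$ gets $w$ then $h_i$ gets $z_i$, and otherwise $v$ is matched to a sentry.
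\end{lemma}

\begin{proof}
Change the list of $m$ first. By Fact~\ref{f:menu} this does not affect whether he gets $w$. From now on only $m$ and $h_i$ list $z_i$, and she prefers $m$. So by social stability $h_i$ gets $z_i$ exactly when $m$ gets $w$, both before and after the second change. By Fact~\ref{f:menu} the second change does not affect whether $h_i$ gets $z_i$. Finally, if $h_i$ does not get $z_i$, then $v$ is matched to him or to a man she prefers, hence to a sentry.
\end{proof}

We now study the contest for one woman $w\in W_0$. Define the {\it target} of a man by $t(g_u)=u$ for $u\in W\setminus\{w\}$, and $t(x)=p_x$ for every other man $x$ who is not a sentry. A profile $Q$ of $I^+$ is {\it $w$-tame} if each $h_i$ lists $(z_i)$ and every other man $x$ is in one of two states.
\begin{itemize}
\item He is {\it settled} if his list is $(t(x))$, or if he is old and his list is $(w,t(x))$.
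\item He is {\it waiting} if his list is $(H,v)$ or $(H,v,t(x))$. Here $H$ is a possibly empty sequence of women of $W$, and $v\in\{q,r\}$. We require that $H$ is empty unless $x$ is old, and that $v=q$ if $x$ is a guard.
\end{itemize}
Let $X(Q)$ be the set of men who list $w$ first, and $Y(Q)$ the set of the other men who list her. All of these men are old. For each $X\subseteq M$ containing $d_w$, there is a unique $w$-tame profile $Q_X$ with $X(Q_X)=X$ in which nobody is waiting. Since a friend lists her first, $w$ is matched in $Q_X$. Let $\gamma(X)\in X$ be her partner. The next lemma is the main step.

\begin{lemma}\label{lem:contest}
Let $Q$ be $w$-tame, with $X=X(Q)$, $Y=Y(Q)$ and $d_w\in X$. If $\gamma(X\cup Y')=b$ for every $Y'\subseteq Y$, then $b$ gets $w$ in $Q$.
\end{lemma}

\begin{proof}
Note that $b=\gamma(X)\in X$. We use induction on $|Y|$ and, for equal $|Y|$, on the number of waiting men. If nobody is waiting, then $Q=Q_X$ and we are done.

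Otherwise let $v=q$ if somebody lists $q$, and $v=r$ if not. Let $x$ be the man whom $v$ likes best among those who list her. He is waiting, and his list $L_0$ begins with $(H,v)$ for some $H$. If $H$ is nonempty, then $x$ is old, so by the choice of $x$ every guard is settled. Each $u\ne w$ in $H$ is then the first choice of her friend $g_u$, whom she prefers to $x$. Hence in all the profiles considered below,
\begin{equation}\label{eq:closed}
x\text{ gets no woman of }H\text{ other than possibly }w.
\end{equation}

Let $L_1=(H,v,t(x))$. Let $L_2=(w,t(x))$ if $x\in X$, and $L_2=(t(x))$ otherwise. For any profile $R$, write $R[L]$ for the result of giving $x$ the list $L$. Both $Q[L_1]$ and $Q[L_2]$ are $w$-tame with the same set $X$, and by induction $b$ gets $w$ in $Q[L_2]$. If $x=b$, Fact~\ref{f:menu} finishes the proof. So let $x\ne b$, and suppose for a contradiction that $b$ does not get $w$ in $Q=Q[L_0]$. Obtain $Q'$ from $Q$ by arming $(b,h_1,v)$. By Lemma~\ref{lem:arm},
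\begin{equation}\label{eq:flip}
b\text{ gets }w\text{ in }Q'[L_2]\text{ but not in }Q'[L_0].
\end{equation}

\begin{claim}\label{cl:Y}
No man of $Y$ gets $w$ in $Q'[L_0]$ or in $Q'[L_1]$.
\end{claim}

\begin{proof}
If $y\in Y$ does, then he still does after changing his list to $(w,q)$. In that profile $b$ does not get $w$. By Lemma~\ref{lem:arm}, this remains so when $b$ and $h_1$ return to their lists in $Q$. The result is a $w$-tame profile with sets $X\cup\{y\}$ and $Y\setminus\{y\}$, which contradicts the induction hypothesis.
\end{proof}

\begin{claim}\label{cl:a}
In $Q'[L_1]$, the woman $w$ is matched to a man $a\in X\setminus\{b,x\}$.
\end{claim}

\begin{proof}
Consider $Q'[L_0]$ first. By~(\ref{eq:flip}) and Lemma~\ref{lem:arm}, $v$ is matched to a sentry. Also $x$ does not get $w$. If $x\in Y$, this is Claim~\ref{cl:Y}. If $x\in X$, then $L_2$ begins with $w$, so~(\ref{eq:flip}) shows that $w$ is not on his menu. In the remaining case he does not list her. Together with~(\ref{eq:closed}), this shows that no woman of $(H,v)$ is on his menu.

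So in $Q'[L_1]$ he again gets none of these women, and $v$ must be matched to a man she prefers to $x$. The only such man who lists her is $h_1$. Thus $h_1$ does not get $z_1$, and so $b$ does not get $w$. But $w$ is matched, because $d_w$ lists her first. Her partner is neither $b$ nor $x$, and by Claim~\ref{cl:Y} he is not in $Y$.
\end{proof}

Obtain $Q''$ from $Q'$ by arming $(a,h_2,t(x))$. The two armings change different lists and can be performed in either order, so Lemma~\ref{lem:arm} applies to both.

In $Q''[L_1]$ the man $a$ still gets $w$, so $h_2$ gets $z_2$. As $b$ does not get $w$, the woman $v$ is matched to a sentry. By~(\ref{eq:closed}), $x$ gets no woman of $(H,v)$. Apart from $h_2$, nobody whom $t(x)$ prefers to $x$ lists her. Indeed, if $t(x)=p_x$, then nobody else lists her at all, and if $t(x)\in W$, then $x$ is a guard and the others who list her are old. So $x$ gets $t(x)$. His menu in $Q''$ thus contains $t(x)$, and if $x\in X$ it does not contain $w$. By Fact~\ref{f:menu}, he gets $t(x)$ in $Q''[L_2]$.

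On the other hand, by~(\ref{eq:flip}) the man $a$ does not get $w$ in $Q'[L_2]$. By Lemma~\ref{lem:arm} he does not get her in $Q''[L_2]$ either, and there $t(x)$ is matched to a sentry. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:order}
There is a strict order $\succ'_w$ on $M$ such that $\gamma(X)$ is the $\succ'_w$-best man of $X$ whenever $d_w\in X\subseteq M$.
\end{lemma}

\begin{proof}
We first show that $\gamma(X\setminus\{x\})=\gamma(X)$ for every $x\in X\setminus\{d_w,\gamma(X)\}$. Suppose instead that $b=\gamma(X\setminus\{x\})\ne\gamma(X)$. One of $q$ and $r$ prefers $b$ to $x$; call her $v$. Starting from $Q_X$, give both $b$ and $x$ the list $(w,v)$. By Lemma~\ref{lem:contest} with $Y=\emptyset$, neither gets $w$, so $b$ gets $v$ and $x$ is single. If $x$ lists $(v)$ instead, then $b$ gets $w$ by the same lemma, and so $x$ gets $v$. This contradicts strategyproofness.

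Now define $x_i=\gamma(M\setminus\{x_1,\dots,x_{i-1}\})$ for $i=1,2,\dots$ until $d_w$ is chosen. Let $\succ'_w$ rank these men in this order, followed by the other men in any order. If $d_w\in X$, the best man of $X$ is some $x_i$. We reach $X$ from $M\setminus\{x_1,\dots,x_{i-1}\}$ by deleting men other than $d_w$ and $x_i$ one at a time. Hence $\gamma(X)=x_i$.
\end{proof}

This defines $\succ'_w$ for each $w\in W_0$. For $w\in W_1$, let $\succ'_w$ be her true order on $M$. All old men are acceptable in these orders. It remains to pass from single contests to whole matchings. We do so by shortening lists, a standard technique in characterizations of deferred acceptance (compare~\cite{AB,EK}). The monitor takes care of the men whose lists cannot be shortened.

\begin{theorem}\label{thm:rigid}
Let $I$ be an anchored market and $\phi$ a deterministic strategyproof mechanism for $I^+$. There are strict orders $\succ'_w$ on $M$, one for each $w\in W$, such that for every anchored profile $P$ the pairs of $\phi(P^+)$ containing a woman of $W$ are exactly the pairs of $\DA(P,\succ')$.
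\end{theorem}

\begin{proof}
Use the orders just defined. Let $P$ be anchored and $\mu=\DA(P,\succ')$. Let $F$ be any set of men matched in $\mu$, and let $L$ be either $(r)$ or $(r,u)$ with $u\in W$. Obtain $P^{F,L}$ from $P^+$ by replacing $q$ with $r$ in the lists of the men in $F$, and giving $k$ the list $L$. Say that an old man is {\it correct} if he gets his partner in $\mu$ or, when he has none, gets no woman of $W$. We prove that all old men are correct in every $P^{F,L}$. The theorem is the case $F=\emptyset$, $L=(r)$.

Call $m$ {\it long} if $P_m$ contains at least two women. We use induction on the number of long men. The hypothesis is needed only in the first step below, which is vacuous when there are none.

{\it Every long man $m$ is correct.} Let $u$ be $\mu(m)$ or an earlier woman of $P_m$; if $m$ is single in $\mu$, let $u$ be any woman of $P_m$. Obtain $P'$ by giving $m$ the list $(u)$, and let $\mu'=\DA(P',\succ')$. The profile $P'$ is anchored and has fewer long men. By Fact~\ref{f:sp}, $\mu'(m)=u$ if and only if $u=\mu(m)$.

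We check that $\mu'$ matches every man of $F\setminus\{m\}$. If $u=\mu(m)$, then $\mu$ is stable for $P'$, and Fact~\ref{f:rural} applies. Otherwise $m$ is single in $\mu'$, so $\mu'$ is stable for the profile $P^0$ in which his list is empty. Since $P$ extends $P^0$, the men of $F\setminus\{m\}$ are matched in $\DA(P^0,\succ')$ by Fact~\ref{f:extend}, and hence in $\mu'$ by Fact~\ref{f:rural}.

The induction hypothesis therefore applies to $(P')^{F\setminus\{m\},L}$, which differs from $P^{F,L}$ only in the list of $m$. It shows that $u$ is on his menu exactly when $u=\mu(m)$. By Fact~\ref{f:menu}, he is correct in $P^{F,L}$.

{\it The monitor gets $r$ in every $P^{F,L}$.} By Fact~\ref{f:menu}, it is enough to show this for one $L$ for each $F$. If some long man $m$ is matched in $\mu$, take $L=(r,\mu(m))$. We have shown that $m$ gets $\mu(m)$. She prefers her friend $k$, so $k$ must get $r$.

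Otherwise take $L=(r)$. Let $f\in F$ and $w=\mu(f)$, so that $P_f=(w)$. Every other man who lists $w$ is single in $\mu$. By the stability of $\mu$, the man $f$ is the $\succ'_w$-best of all who list $w$. If $w\in W_1$, then $f$ gets $w$ by social stability. If $w\in W_0$, then $P^{F,L}$ is $w$-tame and $d_w$ lists $w$ first, so $f$ gets $w$ by Lemmas~\ref{lem:contest} and~\ref{lem:order}. Thus no man of $F$ gets $r$, and $k$ does.

{\it The remaining old men are correct.} Let $P_f=(w)$ and $\mu(f)=w$. In $P^{F\cup\{f\},L}$ the woman $r$ is matched to $k$ although she prefers $f$, so $f$ gets $w$. By Fact~\ref{f:menu}, he also gets $w$ in $P^{F,L}$. All pairs of $\mu$ are now known to occur in $\phi(P^{F,L})$. If a man is single in $\mu$, then every woman on his list in $P$ is matched in $\mu$, so he gets none of them.
\end{proof}

\section{Impossibility of Approximation}

In view of Theorem~\ref{thm:rigid}, we need an anchored market and a random anchored profile on which all fixed priorities do badly. The market consists of many blocks. Each block has a random size that is roughly uniform on a logarithmic scale, a familiar device from stopping problems with an unknown horizon (see, e.g.,~\cite{ABT}).

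Write $[K]=\{1,\dots,K\}$. Fix $K\ge2$, let the number $C$ of blocks be large, and put $s=\lceil\sqrt C\rceil$. Assign a {\it level} $\lambda(c',c)\in[K]$ to each ordered pair of distinct blocks so that
\begin{equation}\label{eq:levels}
\text{for all disjoint $U,V\subseteq[C]$ of size $s$, every level occurs on $U\times V$.}
\end{equation}
Independent uniform levels violate this with probability at most $KC^{2s}(1-1/K)^{s^2}$. This tends to $0$ as $C$ grows, so a suitable $\lambda$ exists for all large $C$.

Block $c$ contains men $m_{c,1},\dots,m_{c,K}$ and women $w_{c,1},\dots,w_{c,K}\in W_0$. It also contains one further man for each $w_{c,j}$, who is her anchor, and {\it reserve} women $u_{c,1},\dots,u_{c,K}\in W_1$. The reserve women are friends of all men and rank them arbitrarily. The woman $w_{c,j}$ is a friend of all men except $m_{c,1},\dots,m_{c,K}$. Let $D_{c,\ell}$ be the set of men $m_{c',i}$ with $c'\ne c$ and $\lambda(c',c)=\ell$. With each set ordered arbitrarily, her preferences are
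\[
\succ_{w_{c,j}}:\quad m_{c,1},\ D_{c,1},\ m_{c,2},\ D_{c,2},\ \dots,\ m_{c,K},\ D_{c,K},\ \text{all anchors}.
\]
All men are acceptable to all women. This defines an anchored market $I$.

To define the profile, draw $n_1,\dots,n_C$ independently from $[K]$ with
\[
\Pr[n_c=n]=\frac{1}{\Lambda(n+1)(n+2)},\qquad \Lambda=\frac12-\frac1{K+2}\in\Big[\frac14,\frac12\Big].
\]
Let $\bar n=\E\,n_c$ and $H_K=\sum_{j\le K}1/j$. Then
\begin{equation}\label{eq:mean}
\Lambda\bar n=\sum_{n=1}^K\Big(\frac2{n+2}-\frac1{n+1}\Big)=H_{K+2}+\frac1{K+2}-2\ \ge\ H_K-2,
\end{equation}
so $\bar n\to\infty$ as $K\to\infty$. Put $a(n)=\lceil4n/9\rceil$ and $J_c=n_c-a(n_c)$. Call $w_{c,j}$ {\it active} if $j\le J_c$, and call $m_{c,i}$ {\it flexible} if $i\le a(n_c)$. The anchored profile $P$ is as follows.
\begin{itemize}
\item The anchor of an active woman lists only her. The other anchors have empty lists.
\item Each of the $K$ men $m_{c,i}$ begins his list with $w_{c,1},\dots,w_{c,J_c}$, in this order. If he is not flexible, his list ends there.
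\item A flexible man $m_{c,i}$ continues with all active women $w_{c',j}$ such that $c'\ne c$ and $\lambda(c,c')=n_{c'}+1-j$, in some fixed order. He ends with $u_{c,i}$.
\end{itemize}

\begin{lemma}\label{lem:opt}
$\OPT(P)\ge\sum_c n_c$.
\end{lemma}

\begin{proof}
Match each flexible man to his reserve woman, and each active $w_{c,j}$ to $m_{c,n_c+1-j}$, who is not flexible. This gives $n_c$ pairs in block $c$. The only friends who list an active $w_{c,j}$ are her anchor and men of $D_{c,n_c+1-j}$, and she prefers her partner to all of them. Every other woman is listed only by her partner or by nobody. So the matching is socially stable.
\end{proof}

In this matching about four ninths of the pairs use reserve women. Under fixed priorities, nearly all flexible men are instead taken by active women.

\begin{lemma}\label{lem:fixed}
Let $\succ'$ give each woman a fixed strict order on all men, and suppose that $\mu=\DA(P,\succ')$ is socially stable for every value of $(n_1,\dots,n_C)$. Then
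\[
\E|\mu|\le\tfrac59C\bar n+3C+2K\sqrt C+K(K+1)s .
\]
\end{lemma}

\begin{proof}
In block $c$, let $w_{c,1},\dots,w_{c,K}$ in turn each choose her $\succ'$-best man among her anchor and the men $m_{c,i}$ not yet chosen. Let $\sigma_c$ be the set of pairs $(i,j)$ such that $w_{c,j}$ chooses $m_{c,i}$. This set does not depend on the profile. Define
\[
z_c(n)=\big|\{(i,j)\in\sigma_c:\ i>a(n),\ i+j\le n+1\}\big|.
\]
Call $m_{c,i}$ {\it secure} if he is not flexible and $\mu$ matches him to some $w_{c,j}$ with $i+j\le n_c+1$.

\begin{claim}\label{cl:secure}
Block $c$ has at most $z_c(n_c)$ secure men, and $\E\,z_c(n_c)\le\bar n/9+1$.
\end{claim}

\begin{proof}
Consider the profile in which the men $m_{c,i}$ list just $w_{c,1},\dots,w_{c,J_c}$, the anchors of these women list them, and all other lists are empty. By induction on $j$, in any stable matching for $\succ'$ each active $w_{c,j}$ has the man she chose above. The profile $P$ extends this one. So if $\mu$ matches $m_{c,i}$ to $w_{c,j}$, then by Fact~\ref{f:extend} we have $(i,j')\in\sigma_c$ for some $j'\le j$. This proves the first statement.

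A pair $(i,j)$ is counted by $z_c(n)$ only if $n+1\ge i+j$ and $i\ge4n/9+1$. The latter implies $n+2\le9i/4$. Since $\frac1{(n+1)(n+2)}=\frac1{n+1}-\frac1{n+2}$, the pair contributes to $\Lambda\,\E\,z_c(n_c)$ either nothing or at most
\[
\frac1{i+j}-\frac4{9i}\ =\ \frac1{9j}-\frac{(i-2j)^2}{9ij(i+j)}\ \le\ \frac1{9j}.
\]
Each $j$ occurs in at most one pair of $\sigma_c$, so $\Lambda\,\E\,z_c(n_c)\le H_K/9$. By~(\ref{eq:mean}) and $\Lambda\ge\frac14$, we get $\E\,z_c(n_c)\le(\bar n+8)/9$.
\end{proof}

Let $A=\sum_c a(n_c)$, $J=\sum_cJ_c$ and $Z=\sum_cz_c(n_c)$. Let $R$ be the set of flexible men whom $\mu$ does not match to an active woman. Every pair of $\mu$ contains an active woman or a man of $R$, so $|\mu|\le J+|R|$.

\begin{claim}\label{cl:R}
$|R|\le\max\{A+Z-J,0\}+K(K+1)s$.
\end{claim}

\begin{proof}
If $R$ meets fewer than $s$ blocks, then $|R|\le Ks$. Otherwise let $U$ be a set of $s$ blocks that meet $R$. Call a block $c\notin U$ {\it covered} if every level occurs on $U\times\{c\}$. By~(\ref{eq:levels}), each level is missing for fewer than $s$ blocks outside $U$. So all but at most $(K+1)s$ blocks are covered.

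An active woman $w_{c,j}$ in a covered block is listed by a man of $R\cap D_{c,n_c+1-j}$. He is her friend, and he prefers her to his outcome in $\mu$. By social stability she is matched to a man she ranks above him. Her partner is therefore not an anchor. If he is from another block, he is flexible, because he lists her. Otherwise he is some $m_{c,i}$ with $i\le n_c+1-j$, and so he is flexible or secure. Exactly $A-|R|$ flexible men are matched to active women, and at most $Z$ men are secure. Hence $J-K(K+1)s\le A-|R|+Z$.
\end{proof}

Finally, $A+Z-J$ is the sum of the independent variables $\xi_c=a(n_c)+z_c(n_c)-J_c$. Each satisfies $|\xi_c|\le2K$. Using $a(n)\le4n/9+1$ and Claim~\ref{cl:secure},
\[
\E\,\xi_c=\E\big[2a(n_c)-n_c+z_c(n_c)\big]\le\tfrac89\bar n+2-\bar n+\tfrac19\bar n+1=3 .
\]
So their sum has mean at most $3C$ and standard deviation at most $2K\sqrt C$, which gives $\E\max\{A+Z-J,0\}\le3C+2K\sqrt C$. Since $\E J\le\frac59C\bar n$, the lemma follows from Claim~\ref{cl:R}.
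\end{proof}

We now combine Theorem~\ref{thm:rigid} with Lemmas~\ref{lem:opt} and~\ref{lem:fixed}, averaging as in Yao's principle~\cite{Yao}.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,\frac45]$ there is a market for which no universally strategyproof, socially stable mechanism is a $(\frac95-\epsilon)$-approximation.
\end{theorem}

\begin{proof}
Take the market $I^+$ built from $I$, with the random profile $P^+$. A socially stable matching for $P$ gives one for $P^+$: add $(k,r)$, $(h_1,z_1)$ and $(h_2,z_2)$, and match $q$ to her favorite guard. By Lemma~\ref{lem:opt}, $\E\,\OPT(P^+)\ge C\bar n$.

Let $\phi$ be a deterministic strategyproof mechanism for $I^+$, and take $\succ'$ from Theorem~\ref{thm:rigid}. The matching $\DA(P,\succ')$ is socially stable in $I$, because friends who block it would also block $\phi(P^+)$. The only new women listed in $P^+$ are $q,r,z_1,z_2$, so $|\phi(P^+)|\le|\DA(P,\succ')|+4$. By Lemma~\ref{lem:fixed},
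\[
\frac{\E|\phi(P^+)|}{\E\,\OPT(P^+)}\ \le\ \frac59+\frac3{\bar n}+\frac{2K\sqrt C+K(K+1)s+4}{C\bar n}.
\]
The right side does not depend on $\phi$, so the bound also holds for every distribution over such mechanisms. For an $\alpha$-approximation the left side is at least $1/\alpha$. Choosing first $K$ and then $C$ large makes the right side smaller than $1/(\frac95-\epsilon)$.
\end{proof}

\section{Conclusions and Future Work}

We asked what it costs to elicit the men's preferences truthfully when looking for a large socially stable matching. For universally strategyproof mechanisms the best ratio is $\frac95$. This compares with $2$ for deterministic strategyproof mechanisms, and with the $\frac32$ that a polynomial-time algorithm achieves when it ignores incentives.

The main question we leave open concerns mechanisms that are strategyproof only in expectation. Lemma~\ref{lem:contest} follows the identity of a single winner from profile to profile, and we do not know a counterpart for lotteries. Our lower bound therefore does not cover this larger class.

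It would also be interesting to restrict the instances. Our hard markets have long lists and a dense social graph, and better strategyproof ratios may be possible when each agent has few friends or each man lists few women.

\end{document}
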